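\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Reg}{Reg}

\title{A Short Proof of the Data Scaling Law for Meta Learning\\
via Penalized Regret Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
More pre-training data is observed to make downstream learning more sample
efficient. Fukuchi, Hataya, and Matsui proved a law of this kind for
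meta-representation learning: with $m$ observations per source domain and $n$
downstream observations, an excess error of order
$(n/\ln n)^{-\beta^*+O(\ln^{-\gamma}m)}$ is achievable, where $\beta^*$ is the
ideal exponent. Their proof rests on a two-sided analysis of Lepski's method.
In this paper, we give a short, elementary proof of the same theorem. We use one
procedure for both stages, which minimizes the worst-case regret of a penalized
squared loss. One exponential moment bound shows that this procedure is optimal
up to a factor of six. Applied to the source domains, this fact controls the
exponent of the learned representation. Applied to the target domain, it gives
the downstream rate.
\end{abstract}

\section{Introduction}
Pre-training lets a learner reuse a representation across tasks, and empirical
scaling laws indicate that its benefit grows with the amount of
data~\citep{kaplan2020,henighan2020}. The theory of shared
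representations~\citep{baxter2000,maurer2016,du2021} explains why source data
help. In its bounds, however, the source data reduce an additive term and leave
the exponent of the downstream sample size unchanged.

\citet{fhm2026a} gave a condition on the pre-trained model under which the
exponent itself improves. \citet{fhm2026b} then obtained an end-to-end result.
Their main theorem states that there are meta-learning and downstream algorithms
whose excess error is, with high probability, at most of order
\begin{equation}\label{eq:rate}
  (n/\ln n)^{-\beta^*+O(\ln^{-\gamma}m)}.
\end{equation}
Here $m$ is the sample size of each source domain, $n$ is the downstream sample
size, and $\beta^*$ is the best exponent that a shared representation can offer.

Their proof, the only earlier one we know of, estimates the best model complexity
of each domain by the method of \citet{lepski1991} and bounds the estimate from
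both sides. This requires upper and lower bounds on the distance between pairs of
least-squares estimators, first for a fixed representation and then for a learned
one, and a further argument for the downstream stage. Altogether it passes through
six auxiliary theorems and nine lemmas.

\paragraph{Our contribution}
We prove the same theorem without estimating the best model complexity.
\begin{itemize}
  \item We use a single procedure for meta-learning and for downstream learning.
  It combines complexity regularization~\citep{barron1991} with the minimax regret
  criterion~\citep{agarwal2022}. It needs only the function classes and a bound on
  the noise level.
  \item We derive Eq.~\eqref{eq:rate} for all $\gamma\in(0,1]$, with the same
  number of domains and the same order of failure probability. The proof consists
  of one auxiliary theorem and two short lemmas. Its only probabilistic tools are
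  Markov's inequality and the union bound.
\end{itemize}
The complete proof is in Appendices~\ref{sec:analyses} and~\ref{sec:proofs}.

\section{Problem Formulation}
We work in the model of \citet{fhm2026b}.

\paragraph{Notation}
Let $[k]=\{1,\dots,k\}$ and $v_k=(\ln k)/k$. All sample sizes are at least $3$, so
that $1/k<v_k<1$. The supremum norm is $\|\cdot\|_\infty$. An $\epsilon$-net of a
pseudometric space $(A,\rho)$ is a subset of $A$ that comes within distance
$\epsilon$ of every point, and $N(\epsilon,A,\rho)$ is the least size of such a
net.\footnote{If covering numbers are defined with centers outside $A$, double the
radii of the nets used below. Only constants change.}
The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on the
constants in the hypotheses.

\paragraph{Meta-representation learning problem}
A domain is the law $P$ of a pair $(X,Y)\in\cX\times\R$ whose regression function
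$g_P(x)=\E[Y\mid X=x]$ takes values in $[0,1]$. The domains of interest form an
unknown set $\cP$. Source domains $P_1,\dots,P_D$ are drawn independently from an
unknown distribution $\Pi$ on $\cP$, and each supplies an i.i.d.\ sample of size
$m$. From these samples the learner selects $\hat\phi$ in a known class $\Phi$ of
feature extractors $\phi\colon\cX\to\R^p$.

\paragraph{Downstream regression problem}
A fixed target domain $P\in\cP$ supplies an i.i.d.\ sample of size $n$, independent
of the source data. The learner keeps $\hat\phi$ and fits a head
$\hat f_n\colon\R^p\to[0,1]$. The quantity to be bounded is
$\bar E_{\hat\phi}(\hat f_n;P)$, where the excess error is
\[
  \bar E_\phi(f;P)=\E_P\bigl[(f(\phi(X))-g_P(X))^2\bigr].
\]

\section{Penalized Regret Minimization}\label{sec:idea}
Suppose that heads of complexity $J$ have approximation error of order
$J^{-2\alpha}$, and put $\beta=2\alpha/(2\alpha+1)$, so that
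$2\alpha(1-\beta)=\beta$. Then
\begin{equation}\label{eq:tradeoff}
  J^{-2\alpha}+Jv_k\ \ge\ v_k^{\beta}\qquad\text{for every }J>0.
\end{equation}
Indeed, the second term is at least $v_k^\beta$ if $J\ge v_k^{\beta-1}$, and the
first is at least $v_k^\beta$ otherwise. Both terms equal $v_k^\beta$ at
$J=v_k^{\beta-1}$.

Thus a small \emph{sum} of error and complexity forces a large $\beta$, whichever
$J$ was used. A constant factor in this sum costs only $O(1/\ln k)$ in $\beta$. It
therefore suffices to minimize the worst penalized excess error over the source
domains up to a constant factor. We never need to show that the selected $J$ is
close to the best one.

The observable loss of a domain also contains the loss of its regression function,
which is unknown and varies between domains. We cancel this term by subtracting the
best score attained in that domain, that is, by comparing regrets.

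\section{Provable Scaling Laws via Penalized Regret Minimization}
We first state the hypotheses and the theorem, and then define the algorithms.

\paragraph{Head classes}
Let $\cF_1\subseteq\cF_2\subseteq\cdots$ be classes of heads $\R^p\to[0,1]$, where
$\cF_J$ has dimension of order at most $J$ in the sense that
\begin{equation}\label{eq:heads}
  \ln N(1/k,\cF_J,\|\cdot\|_\infty)\lesssim J\ln k\qquad(J\ge1,\ k\ge3).
\end{equation}
The approximation error is $A_J(\phi;P)=\min_{f\in\cF_J}\bar E_\phi(f;P)$.

\paragraph{Ideal downstream rate}
The rate is set by the decay of $A_J$.
\begin{assumption}[Polynomial approximation error]\label{asm:approx}
There are constants $a\ge1$ and $\bar\alpha<\infty$ such that each $\phi\in\Phi$
and $P\in\cP$ have an exponent $\alpha(\phi;P)\in(0,\bar\alpha]$ with
\[
  a^{-1}J^{-2\alpha(\phi;P)}\le A_J(\phi;P)\le aJ^{-2\alpha(\phi;P)}\qquad(J\ge1).
\]
\end{assumption}
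Put $\bar\beta=2\bar\alpha/(2\bar\alpha+1)$ and
\[
  \beta(\phi;P)=\frac{2\alpha(\phi;P)}{2\alpha(\phi;P)+1},\qquad
  \beta_\cP(\phi)=\inf_{P\in\cP}\beta(\phi;P),\qquad
  \beta^*_\cP=\sup_{\phi\in\Phi}\beta_\cP(\phi).
\]

\paragraph{Technical assumptions}
The size of $\Phi$ is measured in the pseudometrics
\[
  \rho_J(\phi,\psi)=\sup_{f\in\cF_J}\|f\circ\phi-f\circ\psi\|_\infty,\qquad
  \rho_{\beta,\cP}(\phi,\psi)=\sup_{P\in\cP}|\beta(\phi;P)-\beta(\psi;P)|.
\]
\begin{assumption}[Complexity of $\Phi$]\label{asm:phi}
For some $\beta_0\in(0,1-\bar\beta)$ and $\gamma\in(0,1]$, and all $k\ge3$,
\[
  \sum_{1\le J\le k/\ln k}N(Jv_k,\Phi,\rho_J)\lesssim k^{(k/\ln k)^{\beta_0}},
  \qquad
  \ln N(\ln^{-\gamma}k,\Phi,\rho_{\beta,\cP})\lesssim\ln k.
\]
\end{assumption}
\begin{assumption}[Domain sampling]\label{asm:domain}
There are $c_0,\nu>0$ such that, for all $\phi\in\Phi$, $P\in\cP$, and
$\delta\in(0,1]$,
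\[
  \Pi\{P':|\beta(\phi;P')-\beta(\phi;P)|\le\delta\}\ge c_0\delta^\nu.
\]
\end{assumption}
\begin{assumption}[Sub-gaussian noise]\label{asm:noise}
Under each $P\in\cP$, almost surely,
$\E[e^{t(Y-g_P(X))}\mid X]\le e^{\sigma^2t^2/2}$ for all $t\in\R$.
\end{assumption}

\begin{remark}[Relation to the original hypotheses]\label{rem:uniform}
These are the hypotheses of \citet{fhm2026b}, imposed only on $\cP$ and with two
uniformities written out. First, they describe the heads by a Minkowski--Bouligand
dimension of at most $J$. Their Appendix~B.1 uses this condition in the form of
Eq.~\eqref{eq:heads}, up to a constant factor in the radius, with constants
independent of $J$. Second, they write $A_J\asymp J^{-2\alpha}$ and apply this
with deterministic constants to the learned extractor and the random domains, as
Assumption~\ref{asm:approx} permits. Appendix~\ref{sec:uniform} shows that neither
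uniformity can be dropped from the theorem below.
\end{remark}

\paragraph{Main result}
The following is the main theorem (Theorem~2) of \citet{fhm2026b}, with an explicit
failure probability.
\begin{theorem}[Main theorem]\label{thm:main}
There are a meta-learning algorithm and a downstream algorithm, depending only on
$\Phi$, $(\cF_J)_{J\ge1}$, and $\sigma$, with the following property. Suppose that
Eq.~\eqref{eq:heads} and Assumptions~\ref{asm:approx}--\ref{asm:noise} hold, that
$\ln^{1+\nu\gamma}m\lesssim D$, and that $\ln D\lesssim\ln m$. Then, for each target
$P\in\cP$, with probability at least $1-4/m-3/n$,
\[
  \bar E_{\hat\phi}(\hat f_n;P)\lesssim
  \Bigl(\frac{n}{\ln n}\Bigr)^{-\beta^*_\cP+O(\ln^{-\gamma}m)}.
\]
\end{theorem}
Both algorithms are calls to one procedure. Its input is a class
$\Psi\subseteq\Phi$ and $q$ samples $(X^{(d)}_i,Y^{(d)}_i)_{i\in[k]}$, $d\in[q]$,
each of size $k$.

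\subsection{Base-learner}
For each integer $1\le J\le k/\ln k$, fix a smallest $Jv_k$-net $\cG_J$ of
$(\cF_J,\|\cdot\|_\infty)$ and a smallest $Jv_k$-net $\Psi_J$ of $(\Psi,\rho_J)$.
With $\kappa=8\sigma^2+10$, define
\begin{equation}\label{eq:pen}
  \pen(J)=\frac{\kappa}{k}\ln\bigl(q\,k^J\,|\cG_J|\,|\Psi_J|\bigr),
  \qquad\text{so that}\quad\pen(J)\ge Jv_k.
\end{equation}
A \emph{candidate} is a tuple $\theta=(J,\psi,f^{(1)},\dots,f^{(q)})$ with
$\psi\in\Psi_J$ and every $f^{(d)}\in\cG_J$. There are finitely many candidates.
The $d$-th base-learner gives $\theta$ the score
\[
  S_d(\theta)=L_d(f^{(d)}\circ\psi)+\pen(J),\qquad\text{where}\quad
  L_d(h)=\frac1k\sum_{i=1}^k\bigl(h(X^{(d)}_i)-Y^{(d)}_i\bigr)^2.
\]

\subsection{Meta-learner}
The procedure returns a candidate
$\hat\theta=(\hat J,\hat\psi,\hat f^{(1)},\dots,\hat f^{(q)})$ that minimizes
\begin{equation}\label{eq:regret}
  \Reg(\theta)=\max_{d\in[q]}\Bigl(S_d(\theta)-\min_{\theta'}S_d(\theta')\Bigr),
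\end{equation}
with ties broken in a fixed order. The meta-learner runs it on the source samples,
with $(\Psi,q,k)=(\Phi,D,m)$, and sets $\hat\phi=\hat\psi$.

\subsection{Downstream Algorithm}
The downstream learner runs the same procedure on the target sample, with
$(\Psi,q,k)=(\{\hat\phi\},1,n)$, and sets $\hat f_n=\hat f^{(1)}$. Since $q=1$,
this is ordinary penalized least squares.

\section{Related Work}
\paragraph{Scaling laws for meta-learning.}
The closest work is \citet{fhm2026b}. The model, Theorem~\ref{thm:main}, and the
plan of bounding $\beta_\cP(\hat\phi)$ through a worst case over the source domains
are theirs. So is the covering argument of Lemma~\ref{lem:domains}, which we prove
again for completeness. Our contribution is to replace their analysis of Lepski's
method, in both stages, by Eq.~\eqref{eq:tradeoff} and Theorem~\ref{thm:procedure}.

\paragraph{Complexity regularization.}
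Penalizing a discretized model by its description length, and bounding the risk by
the best sum of approximation error and penalty, goes back to
\citet{barroncover1991} and \citet{barron1991}. They call this sum the index of
resolvability. Lemma~\ref{lem:concentration} is a sub-gaussian form of the standard
relative deviation bound behind such results; see also
\citet[Chapters~11 and~12]{gyorfi2002}. We use the resulting inequality in two
directions. Downstream, a good exponent implies a small penalized error, as usual.
In meta-learning, a small penalized error implies a good exponent.

\paragraph{Minimax regret.}
\citet{agarwal2022} minimize the worst-case empirical regret in order to cancel
unequal noise levels. They prove fast rates for the squared loss with bounded
outcomes and a convex class. They also note that centering at the regression
function avoids convexity at the price of an approximation term.
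Eq.~\eqref{eq:regret} is their criterion, with a penalty and a separate head for
each domain. We use that centering, since the approximation term is the quantity we
want to control.

\section{Conclusion}
The data scaling law of \citet{fhm2026b} follows from one bound for penalized regret
minimization, applied once to the sources and once to the target, together with the
fact that the sampled domains represent $\cP$.

\paragraph{Limitations}
The theorem asserts that suitable algorithms exist, and we prove it with algorithms
that differ from the original ones. We make no claim about the Lepski-based
estimators. Like them, our procedure involves a global minimization and is not
claimed to be computationally efficient.

\appendix

\section{Analyses}\label{sec:analyses}
Eq.~\eqref{eq:heads} and Assumptions~\ref{asm:approx}--\ref{asm:noise} are in force
in this appendix and the next. The main theorem follows from a guarantee for the
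procedure and a property of the sampled domains.

\begin{theorem}[Performance of the procedure]\label{thm:procedure}
Let $\Psi$ be $\Phi$ or a one-element subset of $\Phi$. Let the samples come from
fixed domains $P_1,\dots,P_q\in\cP$, where $\ln q\lesssim\ln k$. Then, with
probability at least $1-3/k$,
\[
  \max_{d\in[q]}\bar E_{\hat\psi}(\hat f^{(d)};P_d)+\hat Jv_k
  \ \lesssim\ \inf_{\phi\in\Psi}v_k^{\beta_\cP(\phi)}.
\]
\end{theorem}

\begin{lemma}[The source domains represent $\cP$]\label{lem:domains}
If $\ln^{1+\nu\gamma}m\lesssim D$, then with probability at least $1-1/m$, every
$\phi\in\Phi$ satisfies
\[
  \beta_\cP(\phi)\ge\min_{d\in[D]}\beta(\phi;P_d)-O(\ln^{-\gamma}m).
\]
\end{lemma}

\subsection{Meta-Learning and Downstream Learning Analyses}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the source domains and apply Theorem~\ref{thm:procedure} to the
meta-learner. With probability at least $1-3/m$, for every $d\in[D]$,
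\[
  v_m^{\beta(\hat\phi;P_d)}
  \le\hat J^{-2\alpha(\hat\phi;P_d)}+\hat Jv_m
  \le a\,\bar E_{\hat\phi}(\hat f^{(d)};P_d)+\hat Jv_m
  \le Cv_m^{\beta^*_\cP},
\]
where $C\ge1$ is a constant. The first inequality is Eq.~\eqref{eq:tradeoff}. The
second follows from Assumption~\ref{asm:approx}, because
$\hat f^{(d)}\in\cF_{\hat J}$. Taking logarithms and using
$\ln(1/v_m)\ge\frac12\ln m$ gives
$\beta(\hat\phi;P_d)\ge\beta^*_\cP-2(\ln C)/\ln m$ for every $d$. Since
$\gamma\le1$, Lemma~\ref{lem:domains} now shows that, with probability at least
$1-4/m$,
\[
  \beta_\cP(\hat\phi)\ge\beta^*_\cP-O(\ln^{-\gamma}m).
\]
Next, condition on the source data and apply Theorem~\ref{thm:procedure} to the
downstream learner. With probability at least $1-3/n$, we have
$\bar E_{\hat\phi}(\hat f_n;P)\lesssim v_n^{\beta_\cP(\hat\phi)}$. The last two
bounds together prove the theorem.
\end{proof}

\subsection{Analysis of the Procedure}
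The proof of Theorem~\ref{thm:procedure} needs concentration only for a single,
fixed function.
\begin{lemma}\label{lem:concentration}
Fix $P\in\cP$ and a measurable $h\colon\cX\to[0,1]$. Let $L$ be the empirical
squared loss on $k$ i.i.d.\ observations from $P$. Put
$R=\E_P[(h(X)-g_P(X))^2]$ and $\hat R=L(h)-L(g_P)$. Then, for every $s>0$,
\[
  \Prob\bigl\{|\hat R-R|>(R+s)/2\bigr\}\le2e^{-ks/\kappa}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:procedure}]
For a candidate $\theta=(J,\psi,f^{(1)},\dots,f^{(q)})$, define the penalized excess
error and its empirical version by
\[
  Q_d(\theta)=\bar E_\psi(f^{(d)};P_d)+\pen(J),\qquad
  \hat Q_d(\theta)=S_d(\theta)-L_d(g_{P_d}).
\]

\emph{Concentration.}
For each $J$, $d\in[q]$, $f\in\cG_J$, and $\psi\in\Psi_J$, apply
Lemma~\ref{lem:concentration} to the $d$-th sample with $h=f\circ\psi$ and
$s=\pen(J)$. By Eq.~\eqref{eq:pen}, the failure probabilities sum to at most
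$2\sum_{J\ge1}k^{-J}\le3/k$. We work outside these failure events, where
\begin{equation}\label{eq:sandwich}
  0\le\tfrac12Q_d(\theta)\le\hat Q_d(\theta)\le\tfrac32Q_d(\theta)
  \qquad\text{for all $d$ and $\theta$.}
\end{equation}

\emph{Selection.}
Replacing $S_d$ by $\hat Q_d$ does not change Eq.~\eqref{eq:regret}. As
$\hat Q_d\ge0$, it follows that $\Reg(\theta)\le\max_{d'}\hat Q_{d'}(\theta)$.
Hence, for all $d$ and $\theta$,
\[
  \hat Q_d(\hat\theta)\le\Reg(\hat\theta)+\min_{\theta'}\hat Q_d(\theta')
  \le\Reg(\theta)+\hat Q_d(\theta)\le2\max_{d'}\hat Q_{d'}(\theta).
\]
With Eq.~\eqref{eq:sandwich}, this gives
\begin{equation}\label{eq:oracle}
  \max_dQ_d(\hat\theta)\le6\min_\theta\max_dQ_d(\theta).
\end{equation}

\emph{A good candidate.}
Fix $\phi\in\Psi$. Put $\alpha=\inf_{P\in\cP}\alpha(\phi;P)$ and
$\beta=\beta_\cP(\phi)=2\alpha/(2\alpha+1)$, and take
$J=\lfloor v_k^{\beta-1}\rfloor$. Then $1\le J\le k/\ln k$ and
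$J\ge v_k^{\beta-1}/2$, so
\[
  Jv_k\le v_k^\beta,\qquad
  A_J(\phi;P_d)\le aJ^{-2\alpha}\le a\,4^{\bar\alpha}v_k^\beta.
\]
Since $Jv_k\ge1/k$, Eq.~\eqref{eq:heads} gives $\ln|\cG_J|\lesssim J\ln k$. Also
$\ln|\Psi_J|\lesssim v_k^{-\beta_0}\ln k$, by Assumption~\ref{asm:phi} if
$\Psi=\Phi$ and trivially otherwise. Using $\ln q\lesssim\ln k$ and
$1-\beta_0>\bar\beta\ge\beta$, we obtain
\[
  \pen(J)\lesssim Jv_k+v_k^{1-\beta_0}\le2v_k^\beta.
\]
Round $\phi$ to a nearest $\psi\in\Psi_J$. For each $d$, round a head $f^{(d)}_*$
attaining $A_J(\phi;P_d)$ to a nearest $f^{(d)}\in\cG_J$. Then
$\|f^{(d)}\circ\psi-f^{(d)}_*\circ\phi\|_\infty\le2Jv_k$. Since $x\mapsto x^2$ is
$2$-Lipschitz on $[-1,1]$, the resulting candidate $\theta$ satisfies
\[
  Q_d(\theta)\le A_J(\phi;P_d)+4Jv_k+\pen(J)\lesssim v_k^{\beta}
  \qquad\text{for every }d.
\]
Insert this in Eq.~\eqref{eq:oracle}, use $\pen(\hat J)\ge\hat Jv_k$, and take the
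infimum over $\phi\in\Psi$.
\end{proof}

\section{Proofs of Lemmas}\label{sec:proofs}
\begin{proof}[Proof of Lemma~\ref{lem:domains}]
Let $\epsilon=\ln^{-\gamma}m$, and let $\cN$ be a smallest $\epsilon$-net of
$(\Phi,\rho_{\beta,\cP})$. Define $\delta>0$ by $c_0\delta^\nu D=\ln(m|\cN|)$.
Assumption~\ref{asm:phi} and the bound on $D$ give $\delta\lesssim\epsilon$. All
exponents $\beta$ lie in $[0,1]$, so there is nothing to prove if $\delta>1$.

Otherwise, for each $\psi\in\cN$, apply Assumption~\ref{asm:domain} at a domain $P$
with $\beta(\psi;P)\le\beta_\cP(\psi)+\epsilon$. By independence,
\[
  \Prob\Bigl\{\min_d\beta(\psi;P_d)>\beta_\cP(\psi)+\epsilon+\delta\Bigr\}
  \le e^{-c_0\delta^\nu D}=\frac1{m|\cN|}.
\]
With probability at least $1-1/m$, none of these events occurs. Moving from
$\phi\in\Phi$ to a nearest $\psi\in\cN$ changes each of $\min_d\beta(\cdot\,;P_d)$
and $\beta_\cP(\cdot)$ by at most $\epsilon$. Therefore
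$\min_d\beta(\phi;P_d)\le\beta_\cP(\phi)+3\epsilon+\delta$ for every $\phi\in\Phi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:concentration}]
Put $U=h(X)-g_P(X)\in[-1,1]$. Then $R=\E U^2$, and $\hat R$ is the mean of $k$
independent copies of $Z=U^2-2U(Y-g_P(X))$. Let
$\lambda=2/\kappa=1/(4\sigma^2+5)$, $t=\pm\lambda$, and $w=t+2\sigma^2\lambda^2$.
Since $|w|\le3\lambda/2\le1$,
\[
  e^w-1\le w+w^2\le t+(2\sigma^2+9/4)\lambda^2\le t+\lambda/2.
\]
Apply Assumption~\ref{asm:noise} conditionally on $X$, and then the convexity of
$x\mapsto e^{wx}$ on $[0,1]$:
\[
  \E e^{tZ}\le\E e^{wU^2}\le1+(e^w-1)R\le e^{(t+\lambda/2)R}.
\]
Thus $\E e^{\pm\lambda k(\hat R-R)}\le e^{\lambda kR/2}$. By Markov's inequality,
each of the two events $\pm(\hat R-R)>(R+s)/2$ has probability at most
$e^{-\lambda ks/2}=e^{-ks/\kappa}$.
\end{proof}

\section{Necessity of Uniform Constants}\label{sec:uniform}
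This appendix supports Remark~\ref{rem:uniform} and is not used in the proof. It
shows that the conclusion of Theorem~\ref{thm:main}, whose constants do not depend
on the target, can fail for every algorithm if either uniformity is dropped.

Let $X$ take values in $\{0,1,2,\dots\}$, with $\Prob\{X\ge i\}=1/(2\sqrt i)$ for
$i\ge1$. Let $\cP$ consist of the noiseless domains $Y=g(X)$, where $g$ is
$\{0,1\}$-valued and finitely supported, and $g(0)=0$. Let $\Pi$ be the point mass at
$g=0$, and let $\Phi$ contain only the identity. For an increasing sequence $M_J$,
let $\cF_J$ consist of the heads that have $f(0)\in\{1,1/2,\dots,1/J\}$, are
$\{0,1\}$-valued on $[M_J]$, and vanish elsewhere. Then
\[
  A_J=\frac1{2J^2}+\Prob\{X>M_J,\ g(X)=1\}.
\]
\begin{itemize}
  \item If $M_J=J^4$, Assumption~\ref{asm:approx} holds with $\alpha=1$ and $a=2$.
  Each $\cF_J$ is finite, so its Minkowski--Bouligand dimension is zero, but
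  Eq.~\eqref{eq:heads} does not hold uniformly in $J$.
  \item If $M_J=J$, Eq.~\eqref{eq:heads} holds, and $A_J\asymp J^{-2}$ with
  constants that depend on $g$.
\end{itemize}
In both cases every exponent $\beta$ equals $2/3$, and
Assumptions~\ref{asm:phi}--\ref{asm:noise} hold.

Now draw the target by taking $g(1),\dots,g(2n)$ to be independent fair bits and
$g=0$ elsewhere. The source data are independent of these bits, and the target
sample misses at least $n$ points of $[2n]$. With probability at least $1/2$, any
learner therefore errs by at least $1/2$ on at least $n/2$ of these points. Each has
mass at least $\frac14(2n+1)^{-3/2}$. So for some fixed target, the excess error is
at least a constant times $n^{-1/2}$ with probability at least $1/2$. For a large
fixed $m$ and $n\to\infty$, this rules out the rate
$(n/\ln n)^{-2/3+O(\ln^{-\gamma}m)}$.

\end{document}
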